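# A sharp threshold for generic uniqueness of trajectories of the generalized natural residual neural network for the NCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized natural residual function of Alcantara and Chen has a real parameter $p$. Their experiments with the associated gradient neural network for the nonlinear complementarity problem favor $p$ close to $1$. For $1<p<2$, however, the vector field of the network is in general only Hölder continuous. We ask whether an initial point still determines a trajectory. For $C^\infty$ problems in $n$ variables, we show that the generic answer changes exactly at $p=2-1/n$. Let $1<p<2$ and $k=\lceil 1/(2-p)\rceil$. After almost every polynomial perturbation of degree at most $n$, the points at which trajectories branch form a set of Hausdorff dimension at most $n-k$, and there are none if $k>n$. If $k\le n$, there is a strongly monotone linear problem such that every smooth problem sufficiently $C^k$-close to it has an $(n-k)$-dimensional manifold of strictly feasible branch points.

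*Keywords:* Natural Residual Function, Nonlinear Complementarity Problem, Neural Network, Uniqueness of Trajectories

*2020 MSC:* 34A12, 37N40, 90C33

## 1. Motivation

For a mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with
$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0 .$$
One way to solve it is to rewrite these conditions as equations by means of an NCP function, and then follow the gradient flow of the sum of squares. Chen, Ko and Wu [6] generalized the natural residual function $a-(a-b)_+$ by raising both terms to an odd power. Alcantara and Chen [2] extended this to real exponents through
$$\widetilde\phi^{\,p}_{\rm NR}(a,b)=\operatorname{sgn}(a)|a|^p-[(a-b)_+]^p .$$
For $p>1$ they studied the neural network
$$\frac{dx}{dt}=-\rho\nabla\Psi(x),\quad x(0)=x^0,\qquad\text{where}\quad \Psi(x)=\frac12\sum_{j=1}^n\widetilde\phi^{\,p}_{\rm NR}(x_j,F_j(x))^2 . \tag{1}$$
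We take $\rho=1$, which only rescales time. Throughout, $F$ is *smooth*, meaning $C^\infty$.

For the odd exponents $p\ge3$ used in [1], the right-hand side of (1) is continuously differentiable, so trajectories are unique. The simulations in [2] lead to the recommendation that $\widetilde\phi^{\,p}_{\rm NR}$ be used with $p$ near $1$, where $\nabla\Psi$ need not be locally Lipschitz. The continuous parameter therefore raises a question that the discrete family did not: *for which $p$ does the initial point determine the trajectory?*

A *trajectory* from $x^0$ is a $C^1$ solution of (1) on an interval $[0,\tau]$ with $\tau>0$. One exists by Peano's theorem. We call $x^0$ a *branch point* if there are two trajectories from $x^0$ that agree on no such interval, and we write $\mathcal B_p(F)$ for the set of branch points. The network is *well posed* if $\mathcal B_p(F)=\emptyset$. This is equivalent to forward uniqueness from every initial point, and it implies continuous dependence on that point [10].

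Uniqueness without a Lipschitz condition has a long history. Criteria based on transversality of the field to the sets across which it is irregular were given by Bressan [3] and by Cid and Tojo [8], and a weaker transversality condition is used in [7]. Orlicz [13] showed that uniqueness is Baire generic among continuous fields. Colombo, Hess-Childs and Rowan [9] recently studied a uniqueness threshold for random Hölder fields. In (1), by contrast, only $F$ may be perturbed. The singularities remain on hypersurfaces, and in general tangencies to these cannot be removed. To our knowledge, uniqueness for (1) with $1<p<2$ has not been examined before.

For $1<p<2$, we use the notation
$$\gamma=p-1,\qquad \varepsilon=2-p,\qquad k=\lceil 1/\varepsilon\rceil\ge2 .$$
Thus $k-1<1/\varepsilon\le k$, and $k>n$ exactly when $p>2-1/n$. Our contributions are the following.

(i) We give a uniqueness criterion in terms of orders of contact. It allows simultaneous tangency to several singular hypersurfaces, and it covers points with $x_j=F_j(x)=0$ (Proposition 3.1).

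(ii) For every smooth $F$ and almost every polynomial mapping $P$ of degree at most $n$, we prove that $\mathcal B_p(F+P)$ has Hausdorff dimension at most $n-k$, and is empty if $k>n$ (Theorem 3.1).

(iii) Whenever $k\le n$, we show that the dimension $n-k$ is attained in a way that survives small perturbations. The example is affine, and $\nabla F-I$ is symmetric positive definite (Theorem 4.1).

(iv) We deduce that for $p>1$, well-posedness is generic among smooth problems if and only if $p>2-1/n$. It holds for all smooth problems if and only if $p\ge2$ (Corollary 5.1).

Section 2 collects estimates for the vector field and facts about fractional power expansions. Section 3 proves the uniqueness results. Section 4 constructs branch points, including some for two test problems of [2]. The results are combined in Section 5, and Section 6 lists what remains open.

## 2. Regularity of the Network

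Put $z(x)=x-F(x)$, $f(s)=\operatorname{sgn}(s)|s|^p$ and $\Phi_j=f(x_j)-(z_j)_+^p$. Let $e_1,\dots,e_n$ be the standard basis. The field $V=-\nabla\Psi$ is
$$V=-p\sum_{j}\Phi_j\big(|x_j|^{p-1} e_j-(z_j)_+^{p-1}\nabla z_j\big). \tag{2}$$
It is smooth wherever all $x_j$ and $z_j$ are nonzero.

A *wall* is one of the $2n$ pairs of functions $w=(\ell_w,A_w)$ given by
$$(z_j,\,1)\quad\text{(first kind)},\qquad (x_j,\,(z_j)_+^p)\quad\text{(second kind)}.$$
The function $\ell_w$ locates a singularity, and $A_w$ bounds its strength.

**Proposition 2.1.** *If $p\ge2$, then $V$ is locally Lipschitz. If $1<p<2$, then for every bounded set there is a constant $C$ such that, for $x,y$ in that set,*
$$\|V(x)-V(y)\|\le C\|x-y\|+C\sum_w A_w(x)\min\big\{\|x-y\|^\gamma,\ |\ell_w(x)|^{-\varepsilon}\|x-y\|\big\}. \tag{3}$$
*When $\ell_w(x)=0$, the minimum means its first entry.*

**Proof.** Multiplying out (2) gives
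$$V=-p\sum_j\big[\operatorname{sgn}(x_j)|x_j|^{2p-1}e_j+(z_j)_+^{2p-1}\nabla z_j\big]+p\sum_j\big[(z_j)_+^p\,|x_j|^{p-1}e_j+f(x_j)\,(z_j)_+^{p-1}\nabla z_j\big].$$
Every factor is locally Lipschitz except $|x_j|^{p-1}$ and $(z_j)_+^{p-1}$, and these are too when $p\ge2$. For $p<2$, it suffices to show that $h(s)=s_+^\gamma$ satisfies
$$|h(a)-h(b)|\le\min\{|a-b|^\gamma,\ |a|^{-\varepsilon}|a-b|\},$$
because $|s|^\gamma=h(s)+h(-s)$. The first bound is standard. For $a>0$, the second follows from $|1-s^\gamma|\le|1-s|$ with $s=b_+/a$. For $a<0<b$, it follows from $b^\gamma|a|^\varepsilon\le b+|a|$. In the remaining case $a<0$, $b\le0$, the left side is zero. □

We shall expand trajectories in fractional powers of $t$ and track how the coefficients depend on the data. All asymptotic notation refers to $t\downarrow0$.

Let $\Omega$ be a subset of a Euclidean space. A family $(u_\omega)_{\omega\in\Omega}$ of continuous functions of small $t\ge0$ is *expandable* if, for every $s>0$, the set $\Omega$ is a countable union of pieces on each of which
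$$u_\omega(t)=\sum_{\nu\in E}c_\nu(\omega)t^\nu+O(t^s),$$
with a fixed finite set $E\subset[0,s)$ and Lipschitz functions $c_\nu$. The remainder need not be uniform in $\omega$. Vector-valued families are treated componentwise, and a single function is a family over a point.

For a bounded function $u$, let $\operatorname{ord}u=\sup\{s\ge0: u=O(t^s)\}\in[0,\infty]$. For scalar functions, the definition gives
$$u=v+O(t^s),\quad v\text{ expandable},\quad \operatorname{ord}u<s\quad\Longrightarrow\quad u\sim c\,t^{\operatorname{ord}u}\ \text{ for some } c\neq0. \tag{4}$$

**Lemma 2.1.** *Expandable families are closed under sums, products, integration from $0$ to $t$, the operation $u_\omega\mapsto G(\omega,u_\omega)$ with $G$ smooth, and the operation $u\mapsto u_+^\alpha$ with $\alpha>0$.*

**Proof.** A smooth function on an open set, composed with Lipschitz functions, is Lipschitz on each of countably many pieces. It is therefore enough to express the new coefficients smoothly in terms of $\omega$ and the old ones, after a countable subdivision. This is clear for sums, products and integrals. For $G$, use Taylor's formula at $u_\omega(0)$.

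For $u_+^\alpha$, let $Q$ be the expansion of $u$ with remainder $O(t^{s/\min\{\alpha,1\}})$. Then $u_+^\alpha=Q_+^\alpha+O(t^s)$. Subdivide according to whether $Q=0$ and, if not, according to the exponent $\nu$ and the sign of its leading term $c_\nu t^\nu$. If $Q=0$ or $c_\nu<0$, then $Q_+=0$ for small $t$. Otherwise $Q_+^\alpha=c_\nu^\alpha t^{\alpha\nu}(1+R)^\alpha$, where $R$ is a finite combination of positive powers of $t$. Finitely many terms of the binomial series give the required expansion. □

In particular, if $F$ and $x^0$ depend smoothly on $\omega$, then each Picard iterate
$$y^0=x^0,\qquad y^{J+1}(t)=x^0+\int_0^tV(y^J) \tag{5}$$
is an expandable family. The next lemma turns contact of high order into a count of conditions.

**Lemma 2.2.** *Let $g,h,u$ be scalar expandable families on $\Omega$, and let $R\ge0$ be an integer. Consider the pairs $(\omega,\theta)\in\Omega\times\mathbb R^{R+1}$ such that, for some $\mu\ge0$ and nonzero $c,v$,*
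$$h_\omega\sim ct^\mu,\qquad u_\omega\sim vt,\qquad h_\omega\sum_{r=0}^R\theta_ru_\omega^r=g_\omega+o(t^{\mu+R}).$$
*These pairs lie in countably many graphs of Lipschitz mappings from subsets of $\Omega$ to $\mathbb R^{R+1}$.*

**Proof.** Only countably many exponents occur in the expansions of $h$, so we may fix $\mu$. Expand $g$ and all the $hu^r$ beyond order $\mu+R$, and compare the coefficients of $t^\mu,t^{\mu+1},\dots,t^{\mu+R}$. Since $hu^r\sim cv^rt^{\mu+r}$, this gives a triangular linear system for $\theta$ with nonzero diagonal entries $cv^r$. Its entries are Lipschitz in $\omega$ on each of countably many pieces. After a further subdivision, so is its solution. □

## 3. Uniqueness Analysis

In this section $1<p<2$. The following heuristic explains the threshold. The equation $\dot u=u_+^\gamma$ can leave $0$ at the rate $t^{1/\varepsilon}$, so a singularity should matter only when a trajectory has contact of order at least $1/\varepsilon$ with it. On the other hand, a generic *smooth* field in $\mathbb R^n$ has contact of order at most $n$ with a hypersurface [14]. That classical count does not apply directly here, since walls intersect and produce fractional powers in one another's expansions.

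Fix a trajectory $x(\cdot)$. For each wall $w$, set
$$\nu_w=\operatorname{ord}\ell_w(x(\cdot)),\qquad a_w=\operatorname{ord}A_w(x(\cdot)),\qquad \sigma_w=\frac{1+a_w}{\varepsilon}.$$
We call $w$ *critical* for this trajectory if $\sigma_w<\infty$ and $\nu_w\ge\sigma_w$. Let $\sigma$ be the least $\sigma_w$ among critical walls, with $\sigma=\infty$ if there are none. Note that $\sigma\ge1/\varepsilon>1$.

**Lemma 3.1.** *Let $1\le S<\sigma$. There is $\delta>0$ such that, for every $s\in[1,S]$ and every expandable curve $y$,*
$$x-y=O(t^s)\quad\Longrightarrow\quad V(x)-V(y)=O(t^{s-1+\delta}). \tag{6}$$
*Consequently, the iterates (5) satisfy $x-y^J=O(t^S)$ for some $J$.*

**Proof.** We estimate the terms of (3). The first is $O(t^s)$. Now fix a wall $w$.

If $\nu_w<s$, then (4) applies to $\ell_w(x)=\ell_w(y)+O(t^s)$, so the second entry of the minimum is $O(t^{s-\varepsilon\nu_w})$. If $\nu_w\ge s$, we use the first entry, which is $O(t^{s-\varepsilon s})$. In both cases, the term belonging to $w$ has order at least
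$$s+a_w-\varepsilon\min\{\nu_w,S\}=s-1+\varepsilon\big(\sigma_w-\min\{\nu_w,S\}\big).$$
The last bracket is positive. Indeed, $S<\sigma_w$ if $w$ is critical or $\sigma_w=\infty$, and $\nu_w<\sigma_w$ otherwise. Any sufficiently small $\delta\in(0,1)$ therefore gives (6).

Finally, $x-y^0=O(t)$, and by (6) each iteration improves an error $O(t^s)$ with $s\le S$ to $O(t^{s+\delta})$. □

The next criterion needs information along only one trajectory. This principle is familiar from work on regularization by noise; see, for example, [4].

**Proposition 3.1.** *If some trajectory from $x^0$ has no critical wall, then $x^0\notin\mathcal B_p(F)$.*

**Proof.** Here $\sigma=\infty$, so the trajectory $x$ is expandable by Lemma 3.1. For each $j$, (4) gives $z_j(x(t))\sim ct^\nu$ with $c\neq0$ and $\nu<1/\varepsilon$. Hence $|z_j(x(t))|^{-\varepsilon}$ is integrable near $0$.

Let $w=(x_j,(z_j)_+^p)$. If $c<0$, then $A_w(x(t))=0$ for small $t$. If $c>0$, then $a_w=p\nu$ is finite, so $\nu_w<\sigma_w$. By (4), $A_w|\ell_w|^{-\varepsilon}$ is asymptotic to a multiple of $t^{a_w-\varepsilon\nu_w}$, and this exponent exceeds $-1$.

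Thus, for any other trajectory $\tilde x$ from $x^0$, (3) yields $\|V(x)-V(\tilde x)\|\le\Lambda(t)\|x-\tilde x\|$ with $\Lambda$ integrable near $0$. Gronwall's inequality gives $x=\tilde x$ near $0$. □

We now perturb $F$, using a finite-dimensional probe as in the theory of prevalence [11]. Let
$$\kappa=\min\{k,n+1\}\ge2,$$
and fix an integer $d\ge\kappa-1$. Let $\mathcal P_d$ be the space of polynomial mappings $\mathbb R^n\to\mathbb R^n$ of degree at most $d$, equipped with Lebesgue measure, and let $N=\dim\mathcal P_d$. In the next two lemmas, $z$, $\Phi$, $\Psi$ and $V$ refer to $F+P$.

**Lemma 3.2.** *For almost every $P\in\mathcal P_d$, no equilibrium is a branch point.*

**Proof.** Along a trajectory, $\int_0^t\|\dot x\|^2=\Psi(x^0)-\Psi(x(t))$. Hence a point with $\Psi(x^0)=0$ is not a branch point.

Suppose that $V(x^0)=0$ and $\Psi(x^0)>0$. Then $\Phi_l\,(z_l)_+^\gamma\ne0$ at $x^0$ for some $l$. Otherwise, (2) would also give $\Phi_j|x_j|^\gamma=0$ for all $j$. An index with $\Phi_j\neq0$ would then have $x_j=(z_j)_+=0$, which is impossible.

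As smooth global coordinates for $(x^0,P)$, take $x^0$, $z(x^0)$, the gradients $\nabla z_j(x^0)$, and the coefficients of $P$ of degree at least two. Prescribe $l$ and the signs ($+$, $0$ or $-$) of all $x_j^0$ and $z_j(x^0)$. At a branch point at least one of these signs is $0$. By (2), the equation $V(x^0)=0$ expresses the $n$ coordinates $\nabla z_l(x^0)$ smoothly in terms of the remaining free ones.

The pairs in question therefore lie in finitely many manifolds of dimension at most $N-1$. Their projection to $\mathcal P_d$ is a null set. □

The following lemma is the main step. Along a critical wall, the trajectory can be computed to high order without knowing certain coefficients of $P$. Criticality then determines those coefficients.

**Lemma 3.3.** *Let $Z$ be the set of pairs $(x^0,P)$ such that $V(x^0)\ne0$ and some trajectory from $x^0$ has a critical wall. Then $Z$ is covered by countably many Lipschitz images of bounded subsets of $\mathbb R^{n+N-\kappa}$.*

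**Proof.** Take such a pair and such a trajectory $x$. Choose $m$ with $v=V_m(x^0)\neq0$, so that $x_m(t)-x_m^0\sim vt$.

*Case 1: a wall $(z_i,1)$ is critical.* Then $\sigma=1/\varepsilon>\kappa-1$. Fix $S\in(\kappa-1,\sigma)$, so that $z_i(x)=O(t^S)$. Write
$$P=P^0+e_i\sum_{r=0}^{\kappa-1}\theta_r(x_m-x_m^0)^r,$$
where the $i$th component of $P^0$ contains none of the monomials $1,x_m,\dots,x_m^{\kappa-1}$. The parameter $\omega=(x^0,P^0)$ ranges over a space of dimension $n+N-\kappa$. Put $z^0(x)=x-F(x)-P^0(x)$.

Let $\widehat V$ be obtained from (2) by replacing $(z_i)_+$ with $0$, also inside $\Phi_i$. This field does not depend on $\theta$, and $\|V-\widehat V\|\le C|z_i|^\gamma$ on bounded sets. By Lemma 2.1, its Picard iterates $\hat y^J$ from $x^0$ are expandable families in $\omega$ alone.

Suppose that $x-\hat y^J=O(t^s)$ with $1\le s\le S$. Then $z_i(\hat y^J)=O(t^s)$, and (6) gives
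$$x-\hat y^{J+1}=O(t^{s+\delta})+O(t^{1+\gamma s}).$$
Here $1+\gamma s\ge s+(1-\varepsilon S)$ and $1-\varepsilon S>0$. Hence some iterate $y=\hat y^J$ satisfies $x-y=O(t^S)$.

Since $S>1$, the function $u=y_m-x_m^0$ satisfies $u\sim vt$. The relation $z_i(y)=O(t^S)$ reads
$$\sum_{r=0}^{\kappa-1}\theta_ru^r=z_i^0(y)+O(t^S).$$
This is the situation of Lemma 2.2, with $h=1$ and $R=\kappa-1$.

*Case 2: no wall of the first kind is critical.* Choose a critical wall $w=(x_i,(z_i)_+^p)$ with $\sigma_w=\sigma$. The order $\nu$ of $z_i(x)$ satisfies $\nu<1/\varepsilon\le\sigma$. By Lemma 3.1 and (4), $z_i(x)\sim ct^\nu$. We have $c>0$ because $\sigma_w$ is finite. Therefore $\sigma=(1+p\nu)/\varepsilon$.

Put $\mu=(2p-1)\nu$. The identity $p-\varepsilon(2p-1)=2\gamma^2$ shows that
$$\sigma\ge \frac1\varepsilon+\mu>\kappa-1+\mu .$$
Fix $S\in(\kappa-1+\mu,\sigma)$, and note that $S>\max\{1,\nu\}$. Since $x_i(t)=O(t^S)$, we have $x_i^0=0$ and $m\ne i$. Write
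$$P=P^0+e_i\,x_i\sum_{r=0}^{\kappa-2}\theta_r(x_m-x_m^0)^r,$$
where the $i$th component of $P^0$ contains none of the monomials $x_ix_m^r$ with $0\le r\le\kappa-2$. Because $x_i^0=0$, the parameter $\omega=(x^0,P^0)$ again ranges over a space of dimension $n+N-\kappa$.

Let $z^0$ and $V^0$ correspond to $F+P^0$. On the hyperplane $\{x_i=0\}$ we have $z=z^0$, and (2) gives
$$V=V^0+p\,(z_i^0)_+^{2p-1}\sum_{r=0}^{\kappa-2}\theta_r(x_m-x_m^0)^r\,e_i. \tag{7}$$
Let $\Pi$ be the orthogonal projection onto this hyperplane. The Picard iterates $\hat y^J$ of $\Pi V^0$ from $x^0$ stay in the hyperplane, and they are expandable families in $\omega$ alone. By (7),
$$x(t)-\hat y^{J+1}(t)=x_i(t)e_i+\int_0^t\Pi\big(V(x)-V(\hat y^J)\big).$$
So (6) again provides an iterate $y=\hat y^J$ with $x-y=O(t^S)$. One more use of (6) gives
$$\int_0^tV_i(y)=x_i(t)+\int_0^t\big(V_i(y)-V_i(x)\big)=O(t^S).$$
Since $V_i(y)$ is expandable, it follows that $V_i(y)=O(t^{S-1})$.

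Set $u=y_m-x_m^0$ and $h=p\,(z_i^0(y))_+^{2p-1}$. Then $u\sim vt$ and $h\sim pc^{2p-1}t^\mu$, and (7) yields
$$h\sum_{r=0}^{\kappa-2}\theta_ru^r=-V_i^0(y)+O(t^{S-1}).$$
As $S-1>\mu+\kappa-2$, Lemma 2.2 applies with $R=\kappa-2$.

In both cases, the families to which Lemma 2.2 is applied are determined by the case and by $i,m,J$. These are countably many choices. For each choice, $(\omega,\theta)$ lies in countably many Lipschitz graphs over subsets of $\mathbb R^{n+N-\kappa}$, which we may take to be bounded. Since $(x^0,P)$ is a polynomial function of $(\omega,\theta)$, the lemma follows. □

We shall use Eilenberg's inequality [12, Theorem 7.7] in the following form. If $A\subset\mathbb R^n\times\mathbb R^N$ and $0\le s\le n$, then
$$\int^*_{\mathbb R^N}\mathcal H^{s}\big(\{x:(x,P)\in A\}\big)\,dP\le C\,\mathcal H^{s+N}(A), \tag{8}$$
where $\mathcal H^s$ is Hausdorff measure and $\int^*$ is the upper integral.

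**Theorem 3.1.** *Let $1<p<2$, let $F$ be smooth, and let $d\ge\min\{k-1,n\}$. The following hold for almost every $P\in\mathcal P_d$.*

(a) *If $k\le n$, then $\mathcal B_p(F+P)$ has $\sigma$-finite $\mathcal H^{n-k}$-measure. In particular, its Hausdorff dimension is at most $n-k$.*

(b) *If $k>n$, that is, if $p>2-1/n$, then $\mathcal B_p(F+P)=\emptyset$.*

**Proof.** By Proposition 3.1 and Lemma 3.2, $\mathcal B_p(F+P)\subset\{x^0:(x^0,P)\in Z\}$ for almost every $P$.

If $k\le n$, then $\kappa=k$, and Lemma 3.3 covers $Z$ by countably many sets of finite $\mathcal H^{n+N-k}$-measure. Applying (8) to each of them with $s=n-k$ proves (a).

If $k>n$, then $\kappa=n+1$. The projection of $Z$ to $\mathcal P_d$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{N-1}$, so it is null. This proves (b). □

## 4. Branching Examples

We first show that the perturbation in Theorem 3.1 cannot be omitted.

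**Example 4.1.** Let $1<p<2$ and $F(x)=x-2e_1$, in any dimension. The field $V$ is tangent to the $x_1$-axis, and on this axis (1) becomes
$$\dot x_1=p|x_1|^\gamma\big(2^p-f(x_1)\big).$$
Since $|s|^{-\gamma}$ is integrable at $0$, a trajectory with $x_1^0\le0$ reaches the origin in finite time. It may wait there for any length of time and then converge to the solution $2e_1$. It may also remain forever at the origin, which is not a solution.

The same equation governs the test problem NCP4 of [2] on the line $\{(x_1,0,1)\}$, because there $F_1=x_1-2$ and $\Phi_2=\Phi_3=0$.

By Lemma 3.2, branching at an equilibrium disappears under almost every perturbation. Persistent branching comes instead from tangencies. On the positive orthant, define
$$\beta=2p-2,\qquad U(x)=-p\big(x_1^{1+\beta},\dots,x_n^{1+\beta}\big),\qquad Lh=\langle\nabla h,U\rangle .$$
Induction on $r$ gives
$$L^rx_j=(-1)^rc_r\,x_j^{1+r\beta},\qquad c_0=1,\quad c_{r+1}=p(1+r\beta)c_r. \tag{9}$$

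**Proposition 4.1.** *Let $1<p<2$. Suppose that $x^0>0$ and that, for some index $i$,*
$$z_j(x^0)<0\quad(j\ne i),\qquad L^rz_i(x^0)=0\quad(0\le r<k),$$
$$\alpha:=-\frac{L^kz_i(x^0)}{(k-1)!}>0,\qquad K:=p\,(x_i^0)^p\|\nabla z_i(x^0)\|^2>0 .$$
*If $k\varepsilon=1$, suppose also that $K\xi^\gamma>k\xi+\alpha$ for some $\xi>0$. Then $x^0\in\mathcal B_p(F)$.*

Such a point is strictly feasible, since $F(x^0)\ge x^0>0$.

**Proof.** Write $\ell=z_i$. In a ball around $x^0$, formula (2) becomes
$$V=U+p\,(x_i^p-\ell_+^p)\,\ell_+^\gamma\,\nabla\ell. \tag{10}$$
Let $\bar x$ solve $\dot x=U(x)$ with $\bar x(0)=x^0$. Then
$$\tfrac{d}{dt}\ell(\bar x(t))=L\ell(\bar x(t))=-\alpha t^{k-1}+O(t^k).$$
Hence $\ell(\bar x(t))<0$ for small $t>0$, and $\bar x$ is a trajectory of (1). We construct a second one on which $\ell>0$.

We have $k\gamma\le k-1$, with equality only if $k\varepsilon=1$. The hypotheses therefore provide $\xi>0$, $\eta\in(0,K)$ and $\tau>0$ such that, on $[0,\tau]$,
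$$(K-\eta)\xi^\gamma t^{k\gamma}\ge(k\xi+\alpha+\eta)t^{k-1},\qquad L\ell(\bar x(t))\ge-(\alpha+\eta)t^{k-1}. \tag{11}$$
Let $x^\delta$ be a trajectory from $x^0+\delta\nabla\ell(x^0)$, and put $u(t)=\ell(x^\delta(t))$. For small $\tau$ and $\delta>0$, it extends to $[0,\tau]$ and stays within $C(\delta+\tau)$ of $x^0$. Also $u(0)\ge c\delta$ with $c>0$. Here and below, constants are independent of $t$, $\tau$ and $\delta$.

We claim that $\dot u(t)>k\xi t^{k-1}$ on $[0,\tau]$, once $\tau$ and $\delta$ are small enough. Suppose not, and let $t\ge0$ be the first time of failure. Then $u$ is nondecreasing on $[0,t]$, so $u(t)\ge c\delta$. Moreover, $u(t)>\xi t^k$. By (10) and Gronwall's inequality,
$$\|x^\delta(t)-\bar x(t)\|\le C\big(\delta+t\,u(t)^\gamma\big)\le C'(\delta^\varepsilon+\tau)\,u(t)^\gamma .$$
The function $L\ell$ is Lipschitz near $x^0$, and $p(x_i^p-\ell_+^p)\|\nabla\ell\|^2$ is continuous with value $K$ at $x^0$. For small $\tau$ and $\delta$, (10) and (11) thus give
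$$\dot u(t)\ge L\ell(\bar x(t))+(K-\eta)u(t)^\gamma>k\xi t^{k-1}.$$
This contradiction proves the claim.

It follows that $\ell(x^\delta(t))\ge\xi t^k$ on an interval $[0,\tau]$ independent of $\delta$. By the Arzelà–Ascoli theorem, a subsequence converges as $\delta\downarrow0$ to a trajectory from $x^0$ with $\ell\ge\xi t^k$. It differs from $\bar x$ at every small $t>0$. □

**Theorem 4.1.** *Let $1<p\le2-1/n$, so that $2\le k\le n$. There are a mapping $F(x)=Mx+q$ with $M-I$ symmetric positive definite, a closed ball $D$, and a number $\eta>0$ with the following property. For every smooth $\widetilde F$ with $\|\widetilde F-F\|_{C^k(D)}<\eta$, the set $\mathcal B_p(\widetilde F)$ contains a nonempty smooth $(n-k)$-dimensional manifold of strictly feasible points.*

**Proof.** Let $y_j=j^{1/\beta}$ for $1\le j\le n$. For $\lambda>0$, define $b\in\mathbb R^n$ by
$$b_j=\frac{\lambda}{j\,y_j\prod_{1\le l\le k,\ l\ne j}(l-j)}\quad(j\le k),\qquad b_j=0\quad(j>k),$$
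and put $\ell(x)=\langle b,x-y\rangle$. For $r\ge1$, (9) gives
$$L^r\ell(y)=(-1)^{r+k-1}c_r\lambda\sum_{j=1}^k\frac{j^{\,r-1}}{\prod_{1\le l\le k,\ l\ne j}(j-l)} .$$
The sum is the divided difference of $s\mapsto s^{r-1}$ at the nodes $1,\dots,k$. It equals $0$ for $r<k$ and $1$ for $r=k$. Therefore
$$L^r\ell(y)=0\quad(0\le r<k),\qquad L^k\ell(y)=-c_k\lambda<0 .$$

Note that $b_2<0$. Let $B$ be the symmetric matrix whose second row and column are $b$, whose other diagonal entries are $-\Lambda$, and whose remaining entries are zero. If $\Lambda>\|b\|^2/|b_2|$, then $-B$ is positive definite by the Schur complement test. Define
$$z(x)=B(x-y)-\sum_{j\ne2}e_j,\qquad F(x)=x-z(x).$$
Then $M-I=-B$, $z_2=\ell$, and $z_j(y)=-1$ for $j\ne2$.

In Proposition 4.1, take $x^0=y$ and $i=2$. The numbers $\alpha$ and $K$ are fixed positive multiples of $\lambda$ and $\lambda^2$, respectively. With $\xi=\lambda$, the inequality $K\xi^\gamma>k\xi+\alpha$ holds for large $\lambda$. Fix such a $\lambda$, and then $\Lambda$. All hypotheses of Proposition 4.1 now hold at $y$.

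It remains to prove persistence. Let $H=(\ell,L\ell,\dots,L^{k-1}\ell)$. By (9),
$$\partial_jL^r\ell(y)=(-1)^rc_r(1+r\beta)\,b_j\,j^{\,r}\qquad(0\le r<k,\ 1\le j\le k).$$
This is a Vandermonde matrix with its rows and columns multiplied by nonzero numbers. Hence $H(y)=0$ and $H$ has rank $k$ at $y$.

Choose a small closed ball $D$ centered at $y$ on which $H$ has rank $k$ and all the strict inequalities of Proposition 4.1 hold. If $\widetilde F$ is close to $F$ in $C^k(D)$, these inequalities persist on $D$, and the corresponding mapping $\widetilde H$ is close to $H$ in $C^1(D)$. By the implicit function theorem, the zeros of $\widetilde H$ in the interior of $D$ form a nonempty smooth manifold of dimension $n-k$. Proposition 4.1 applies at each of them. □

The same mechanism occurs in a standard benchmark.

**Example 4.2.** Let $1<p<3/2$, so that $k=2$ and $k\varepsilon>1$. The test problem NCP1 of [2] has $n=5$ and
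$$z_j=1+2x_{j-1}-3x_j-x_{j+1},\qquad x_0=x_6=0 .$$
For $0<v\le2^{-1/(1+\beta)}$, define $w>0$ by $3v^{1+\beta}+w^{1+\beta}=2$. Put $G_v(s)=3v^s+w^s-2$, so that $G_v(1+\beta)=0$.

The number $G_v(1)$ is negative for $v$ near $0$ and positive at the right endpoint, where $w=v>1/2$. Let $v_0$ be its largest zero. The strictly convex function $G_{v_0}$ vanishes at $1$ and $1+\beta$, so $G_{v_0}(1+2\beta)>0$. For $v$ slightly larger than $v_0$, we thus have $0<G_v(1)<1$ and $G_v(1+2\beta)>0$.

Take $T=1/G_v(1)$ and $x^0=(T,Tv,Tw,T',T')$. By (9), at this point
$$z_2=Lz_2=0,\qquad L^2z_2=-c_2T^{1+2\beta}G_v(1+2\beta)<0 .$$
Also $z_1<0$, and $z_3,z_4,z_5<0$ for large $T'$. By Proposition 4.1, NCP1 has a strictly feasible branch point. This covers the values $p=1.01$ and $p=1.1$ used in [2].

## 5. Discussion of Results

The two theorems together answer the question of Section 1.

**Corollary 5.1.** *Let $p>1$ and $n\ge1$. The network (1) is well posed for every smooth $F$ if and only if $p\ge2$. Moreover, the following are equivalent.*

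(a) *$p>2-1/n$.*

(b) *For every smooth $F$, the network for $F+P$ is well posed for almost every $P\in\mathcal P_n$.*

(c) *The mappings with a well-posed network are dense in $C^\infty(\mathbb R^n,\mathbb R^n)$, with the topology of uniform convergence of all derivatives on compact sets.*

**Proof.** The first assertion follows from Proposition 2.1 and Example 4.1. Theorem 3.1 and Proposition 2.1 show that (a) implies (b). Letting $P\to0$ shows that (b) implies (c). If (a) fails, Theorem 4.1 gives a nonempty open set of mappings with branch points, so (c) fails. □

For $1<p<2$, the largest dimension of a branch set that survives perturbation is a step function of $p$. In the table, a negative value means that the branch set is generically empty.

| Range of $p$ | $(1,\frac32]$ | $(\frac32,\frac53]$ | $(\frac53,\frac74]$ | $(2-\frac1{k-1},\,2-\frac1k]$ |
|---|---|---|---|---|
| Dimension | $n-2$ | $n-3$ | $n-4$ | $n-k$ |

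For instance, $p=1.9$ gives a generically well-posed network for $n\le9$, but not for $n\ge10$. No exponent in $(1,2)$ works in all dimensions.

**Remark 5.1.**

(a) At the points of Proposition 4.1, no rule for selecting a trajectory is continuous in the initial point. Trajectories from $x^0+\delta\nabla\ell(x^0)$ satisfy $\ell\ge\xi t^k$ on a fixed interval, while those from $\bar x(\delta)$ follow $\bar x$ and have $\ell<0$. Both initial points tend to $x^0$ as $\delta\downarrow0$.

(b) For $1<p\le3/2$, the field $U$ is nowhere tangent to the manifold of Theorem 4.1, because $L^2\ell\ne0$. Also $\ell(\bar x(t))<0$ for small negative $t$. Following $U$ backward from that manifold therefore produces a whole hypersurface of initial points whose trajectories are not unique.

(c) Branching does not by itself prevent convergence. The affine problem of Theorem 4.1 satisfies the hypothesis of [2, Proposition 3.1(a)], so all its equilibria are global minimizers of $\Psi$. The theorem shows that this hypothesis, even together with strong monotonicity, does not make the trajectory unique.

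## 6. Concluding Remarks

For smooth problems, the network based on $\widetilde\phi^{\,p}_{\rm NR}$ has three regimes. Trajectories are always unique when $p\ge2$. They are unique generically, but not always, when $2-1/n<p<2$. When $1<p\le2-1/n$, they branch for a nonempty open set of problems. Earlier comparisons of exponents, such as [2, 5], concern speed and numerical behavior. For this family, uniqueness of the dynamics is a further consideration, and it depends on the number of variables.

Three questions are not settled here. First, when $p>3/2$ and $n\ge2$, Theorem 3.1 uses nonlinear perturbations. We do not know whether its conclusion holds for almost every linear complementarity problem, as it does for $p\le3/2$. Second, we have bounded the set of branch points, but not the larger set of initial points whose trajectories reach one later. Third, the two symmetrizations introduced in [2] have additional singularities on the sets $\{x_j=F_j(x)\}$, and they require a separate analysis.
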